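# A Computational Impossibility Theorem for Within-Cluster Loss Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Ackerman and Ben-David [1] showed that Kleinberg's axioms become satisfiable when they are imposed on measures of clustering quality. We ask whether such a measure can also be optimized efficiently.

Our main result concerns loss functions that depend only on within-cluster distances. We require consistency, isomorphism invariance, and a weak preference for compactness: a $k$-clustering must beat any rival whose average radius exceeds a fixed multiple of its own largest cluster diameter. We prove that *every* such loss is NP-hard to minimize over general metric spaces, with $k$ part of the input. In particular, no consistent, isomorphism-invariant within-cluster loss that stays within any constant factor of $k$-means, $k$-median or $k$-center can be minimized in polynomial time, unless P = NP.

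The restriction to within-cluster distances cannot be removed. Using between-cluster distances, we give a measure that satisfies all four axioms of [1], prefers compact clusterings, and can be maximized in polynomial time over metric data for every $k$. We give a second measure that satisfies the four axioms, tolerates adversarial noise, and can be maximized in polynomial time when the number of clusters is free.

## 1 Introduction

Kleinberg [13] proved that no clustering function is scale-invariant, consistent and rich. Ackerman and Ben-David [1] answered that the contradiction comes from the choice of primitive. They restated the axioms for *clustering-quality measures* (CQMs), added isomorphism invariance, and exhibited measures that satisfy all four. Later possibility results cover graph clustering [15], the choice of the number of clusters [5], and hierarchical clustering [14].

The computational question treated in [1] is how to evaluate a given clustering. A user who accepts a measure also wants to find the clustering that it ranks first. For the familiar compactness objectives this is NP-hard, but the proofs concern particular formulas. It is therefore natural to repeat the question of [1]: is this obstacle also a product of the formalism? A better designed loss might agree with $k$-means up to a factor of a thousand and yet have an efficiently computable minimum. The existence of constant-factor approximation algorithms makes this plausible.

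We show that no such loss exists if it depends only on within-cluster distances and obeys consistency and isomorphism invariance, unless P = NP. Over general metrics, hardness follows from these properties and one qualitative requirement, which we call Compactness (Theorem 1). The loss need not be additive, continuous, or even computable.

We then show that the same axioms are compatible with efficient optimization once a measure may use between-cluster distances (Theorem 2). Such distances also let us replace the NP-hard correlation clustering cost by a consistent cost, equal to it within a constant factor, that can be minimized exactly. This leads to a tractable, noise-tolerant CQM (Theorem 3).

The closest earlier results are inapproximability theorems. If an objective is hard to approximate within a factor $\alpha$, then any loss lying between it and $\alpha$ times it is hard to minimize. This covers factors below 2 for the maximum diameter [10], and small constants for $k$-median and $k$-means [6]. The argument cannot pass the ratio of the best approximation algorithm, whereas our theorem holds for every constant. Majumdar [16] proves hardness for a general template of clustering problems, which does not make each objective fitting the template hard. Closer in spirit is the theorem of Kirkpatrick and Hell [12] that partitioning a graph into copies of any fixed connected graph on at least three vertices is NP-complete. In our setting the preferred clusters are unknown and may depend on the entire clustering, so the reduction has to discover them. Ben-David [4] surveys the complementary approach of restricting the data.

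*Paper outline:* Sections 2 and 3 give the notation and the axioms of [1]. Section 4 introduces Compactness and proves the impossibility theorem. Section 5 presents the two tractable measures.

## 2 Definitions and Notation

Let $X$ be a set of $n$ points. A *distance function* $d$ on $X$ is symmetric, zero on the diagonal and positive elsewhere. It is a *metric* if it obeys the triangle inequality. Algorithms receive rational distances.

A *$k$-clustering* is a partition of $X$ into $k$ non-empty clusters. It is *trivial* if $k\in\{1,n\}$. We write $x\sim_C y$ when $x$ and $y$ share a cluster of $C$. The *diameter* and the *average radius* of $C$ are

$$\operatorname{diam}(C,d)=\max_{x\sim_C y}d(x,y),\qquad \operatorname{rad}(C,d)=\frac1n\sum_{S\in C}\min_{c\in S}\sum_{x\in S}d(x,c).$$

A point attaining the inner minimum is a *medoid* of $S$. We write $a_+=\max(a,0)$ and $[T]=\{1,\dots,T\}$.

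A *CQM* assigns a non-negative number $m(C,d)$ to each clustering, with larger values better. A *loss* assigns a real number $\mathcal L(C,d)$ to each clustering of a finite metric space, with smaller values better. Throughout the paper, a loss depends on $d$ **only through within-cluster distances**.

## 3 The Axioms of Ackerman and Ben-David

The four axioms of [1] are as follows.

**Scale Invariance:** Multiplying all distances by a positive constant leaves the value unchanged.

**Consistency:** The value of $C$ does not become worse when its within-cluster distances are weakly decreased and its between-cluster distances are weakly increased.

**Richness:** Each non-trivial clustering is the unique best clustering for some distance function.

**Isomorphism Invariance:** Renaming the points, in both the clustering and the distance function, leaves the value unchanged.

*Discussion:* In [1] the last axiom is formalized for symmetries of a single data set. We allow arbitrary renamings, as in [15]. Of a loss we require only Consistency and Isomorphism Invariance. As observed in [1], the usual losses become scale-invariant after normalization by a quantity that depends only on the data. This does not change the best $k$-clustering, so our hardness result applies to the normalized measures too.

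We use the two axioms in the following form.

**Lemma 1.** *Let $\mathcal L$ be a consistent, isomorphism-invariant loss. If a bijection $\pi$ maps the clusters of $C$ onto those of $C'$, and $d'(\pi x,\pi y)\le d(x,y)$ whenever $x\sim_C y$, then $\mathcal L(C',d')\le\mathcal L(C,d)$.*

*Proof.* Rename the points so that $\pi$ is the identity. In both metrics, replace all between-cluster distances by one sufficiently large number. The results are metrics with the same losses as before, and Consistency applies. $\square$

## 4 An Impossibility Theorem for Loss Functions

### 4.1 Compactness

The two axioms alone do not imply hardness. The total weight of the clusters' minimum spanning trees satisfies both, and single linkage minimizes it. But that loss does not object to long chains. Our additional requirement rules out only gross errors of this kind.

**Definition 1** (Compactness). *A loss or a CQM satisfies Compactness if there is a constant $\beta\ge1$ with the following property. For every metric $d$, every $k$, and any two $k$-clusterings $C,C'$ of the same data, if*

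$$\operatorname{rad}(C',d)>\beta\cdot\operatorname{diam}(C,d),$$

*then $C$ has a strictly better value than $C'$.*

**Theorem 1.** *Let $\mathcal L$ be a within-cluster loss satisfying Consistency, Isomorphism Invariance and Compactness. Given a finite metric and an integer $k$, it is NP-hard to find a $k$-clustering of minimum loss.*

The reduction is a deterministic Turing reduction. Its number of calls, and the integer distances it uses, are bounded by constants depending only on $\beta$.

**Corollary 1.** *Fix any $\alpha\ge1$. The conclusion of Theorem 1 holds for every consistent, isomorphism-invariant loss with*

$$\operatorname{rad}/\alpha\le\mathcal L\le\alpha\cdot\operatorname{diam}.$$

*It also holds for every such loss within a factor $\alpha$ of the $k$-median, $k$-means or $k$-center cost, with each center chosen from its cluster.*

*Proof.* The displayed bounds give Compactness with $\beta=\alpha^2$. For the three costs, apply this to $\mathcal L/n$, $\sqrt{\mathcal L/n}$ and $\mathcal L$ respectively. $\square$

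*Discussion:* A single gap reduction cannot prove Theorem 1, since the diameter can be approximated within a factor of 2. Instead, we repeatedly feed the optimizer its own output.

We start from very compact clusters. We glue copies of the current clusters along an instance of three-dimensional matching, and ask for an optimal clustering of the result. If a perfect matching exists, a renamed copy of the current clustering is available, so the loss does not increase. If the instance is far from having one, every answer is measurably more spread out. The glued graph has large girth, so the new clusters are trees and the step can be repeated. After a constant number of steps, the clustering is too spread out to be as good as the one we started from.

### 4.2 Matchings and Lifts

We use two published results.

**Fact 1** (Petrank [17]). *There are constants $q\ge2$ and $0<\gamma<1/2$ for which the following is NP-hard. Given disjoint sets $A_1,A_2,A_3$ of size $N$ and triples in $A_1\times A_2\times A_3$, with each element in at most $q$ triples, distinguish yes-instances, which have $N$ disjoint triples, from no-instances, which have at most $(1-2\gamma)N$ disjoint triples.*

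We may assume that every element lies in a triple. If $c$ triples cover all elements, deleting at most $c-N$ of them for each $A_i$ leaves disjoint triples, at least $3N-2c$ in number. Hence every cover of a no-instance has at least $(1+\gamma)N$ triples.

**Fact 2** (Dumitriu et al. [7, Theorem 11]). *Fix $c\ge2$ and $g$. Take independent uniform permutations $\pi_1,\dots,\pi_c$ of $[T]$, and join each $t$ to each $\pi_i(t)$. As $T\to\infty$, the numbers of cycles of lengths $1,\dots,g$ in this multigraph converge to independent Poisson variables. In particular, its girth exceeds $g$ with probability tending to a positive limit.*

Fix

$$\delta=\gamma/4,\qquad \ell=\lceil q(2/\delta)^{q+1}\rceil.$$

A *$T$-lift* of a bipartite graph replaces each vertex $v$ by the vertices $(v,t)$, $t\in[T]$, said to lie *above* $v$. It replaces each edge by a perfect matching between the vertices above its ends. Passing to instances of large girth is a standard device; see Feder and Vardi [9]. We need the following version.

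**Lemma 2.** *For all $\Delta$ and $g$ there is a $T$ such that every bipartite graph of maximum degree at most $\Delta$ has a $T$-lift, computable in polynomial time, with these properties.*

1. *Its girth exceeds $g$.*
2. *Suppose that $\ell$ right vertices have the same neighborhood $Y$, with $|Y|\le q$. Let $U_y\subseteq[T]$ have size at least $\delta T$ for each $y\in Y$. Then some vertex above one of these $\ell$ vertices has all its neighbors in $\bigcup_y\{y\}\times U_y$.*

*Proof.* Greedily color the edges with $2\Delta^2$ colors, so that two edges differ in color if they meet or are joined by an edge. Assign an independent uniform permutation to each color. For an edge $yv$ with right end $v$ and permutation $\pi$, join $(v,t)$ to $(y,\pi(t))$.

Consecutive edges of a cycle in the lift have different colors. The cycle therefore gives a closed non-backtracking walk of the same length in the multigraph of Fact 2. So property 1 holds whenever that multigraph has girth greater than $g$.

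The $\ell|Y|$ edges in property 2 have distinct colors. Fix these colors and the sets $U_y$. For each of the $\ell$ vertices $v$, reveal the neighbors of $(v,t)$ for $t=1,\dots,\lceil\delta T/2\rceil$. Each trial succeeds with conditional probability at least $(\delta/2)^q$, so all trials fail with probability at most $e^{-qT}$. There are at most $2^{qT}$ choices of the sets and a bounded number of choices of the colors. The total failure probability thus tends to zero.

For some $T$, one fixed list of permutations therefore gives both properties for all graphs. This list is built into the algorithm. $\square$

### 4.3 Patterns

**Definition 2** (Pattern). *A pattern is a finite tree with unit-length edges, together with a non-empty set of nodes, called points, whose pairwise distances are even. Some of the points are marked. A graph with marked points is $(j,K)$-sparse if every node has at most $K$ marked points within distance $j$.*

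A pattern describes one cluster, and nodes that are not points serve only to define distances. Our aim is to pass from sparseness at radius $j-1$ to sparseness at radius $j$ while losing few marks.

Fix integers $j,K\ge1$ and $0<\eta<1$, and set

$$W=\frac{3qK}{\eta},\qquad r=\frac{W+4K}{\delta},\qquad u=\Big\lceil\frac{r+W}{\delta}\Big\rceil,\qquad K'=\lceil r+W\rceil+(3\ell u+1)K. \tag{1}$$

These numbers do not depend on the sizes of the patterns. This will be essential.

**Definition 3** (Hubs and Excess). *Let $B(v)$ be the set of marked points within distance $j$ of a node $v$. Call $v$ a hub if $|B(v)|>K'$. For a pattern $F$, let $H(F)$ be its number of hubs, and let its excess be*

$$E(F)=\sum_v\big(|B(v)|-r\big)_+ .$$

**Lemma 3.** *Root a $(j-1,K)$-sparse pattern $F$ anywhere, and let $D(v)$ be the set of marked descendants exactly $j$ levels below $v$. The sets $D(v)$ are disjoint, and $|B(v)|\le|D(v)|+2K$. Consequently $E(F)$ is at most the number of marked points.*

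*Proof.* A node has at most one $j$-th ancestor. A point of $B(v)\setminus D(v)$ is within distance $j-1$ of $v$ or of its parent. The last statement follows since $r\ge2K$. $\square$

### 4.4 Breaking Up Hubs

**Lemma 4.** *For all $\sigma$ and $g\ge2$ there is a $T$ with the following property. Let $F$ be a $(j-1,K)$-sparse pattern with at most $\sigma$ nodes, with point set $P$ and marked set $Z$. Given a matching instance, put $M=NT$. One can construct in polynomial time a graph $\Gamma$ with $M|P|$ points, some of them marked, such that:*

*(a) $\Gamma$ is bipartite with all points on one side. Its girth exceeds $g$ and its degrees are at most $q\sigma$.*

*(b) $\Gamma$ is $(j-1,K)$-sparse and has at least $M(|Z|-\eta W H(F))$ marked points. The maximum of $|B(v)|$ is no larger in $\Gamma$ than in $F$.*

*(c) For a yes-instance, the points of $\Gamma$ can be partitioned into $M$ sets, each the image of $P$ under a bijection that increases no distance.*

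*(d) For a no-instance, let $F_1,F_2,\dots$ be any patterns that are subtrees of $\Gamma$, whose point sets are disjoint sets of points of $\Gamma$ with the inherited marks. Then*

$$\sum_i E(F_i)\le M\big(E(F)-W H(F)\big).$$

*Proof.* *Preparing the pattern:* Root $F$. Each hub has $|D(v)|>K'-2K\ge2q$, so $H(F)\le|Z|/(2q)$. At most $|Z|/2$ nodes have $|D(v)|\ge2$. We can therefore give each hub that is a point its own $q-1$ *spares*: marked points $y$ with $|D(y)|\le1$. A spare has $|B(y)|\le3K$, so it is not a hub. Spares will allow one data point to be a hub in one copy of $F$ and an unimportant point in the others.

Unmark every point within distance $j$ of a spare or within distance $j-1$ of a hub. This removes at most $3qKH(F)=\eta WH(F)$ marks. We keep the original meaning of "hub" and of $B(v)$ in $F$, and write $B'(v)$ for the points of $B(v)$ that remain marked.

Deleting the hubs and spares splits $F$ into subtrees, called *blocks*. A path of length at most $j$ from a marked point stays inside its block, except that its $j$-th step may reach a hub.

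Give each block a *type* in $\{1,2,3\}$. For each hub $h$, the blocks directly below $h$ that meet $B'(h)$ receive the types $1,2,3,1,2,3,\dots$ in turn. Other blocks receive type 1. There is no conflict, since a block lies directly below at most one hub.

*The construction:* Form a bipartite graph whose left vertices are the triples. Its right vertices, called *slots*, are

- $(Q,a)$, for each block $Q$ and each $a\in A_i$, where $i$ is the type of $Q$;
- $(h,i,a)$, for each hub $h$ that is a point, each $i\in\mathbb Z_q$, and each $a\in A_1$.

A slot is adjacent to the triples containing its element $a$. Degrees are at most $\max(q,\sigma)$. Take the lift from Lemma 2 with girth greater than $2g$, and place a copy of $F$ at each lifted triple. Glue the copies as follows.

At a lifted slot above $(Q,a)$, identify the blocks $Q$ of all adjacent copies.

For a slot $(h,i,a)$, let $y_0=h$, let $y_1,\dots,y_{q-1}$ be its spares, and let $\tau_0,\tau_1,\dots$ be the triples containing $a$, in a fixed order. At a lifted slot above it, take the node $y_{(i-b)\bmod q}$ from the adjacent copy above $\tau_b$, for each $b$, and identify these nodes. At most one of them is a hub.

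Let $\Gamma$ be the resulting graph. Each node of a copy takes part in at most one lifted slot, and each point in exactly one. Each copy maps injectively into $\Gamma$. Every block has $M$ images, and every hub that is a point gives, with its spares, $qM$ points. So $\Gamma$ has $M|P|$ points.

*Proof of (a):* We identify only copies of the same node, or points with points, so the bipartition survives. Each node of $\Gamma$ lies in at most $q$ copies, which bounds the degrees.

Suppose $\Gamma$ has a cycle of length at most $g$, and assign to each of its edges a copy containing it. Consecutive copies are equal or are adjacent to the lifted slot holding the common node. We obtain a closed walk of length at most $2g$ in the lift, whose edges must form a tree. Gluing the copies only as prescribed by this tree produces a tree, because each step glues two trees along a common subtree. But the original cycle appears in it as a closed walk with distinct edges, a contradiction.

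*Proof of (b):* Consider a path of length at most $j$ in $\Gamma$ starting at a marked point. Up to and including its first step out of the block, it lies in one copy of $F$. That step must therefore be the $j$-th, and must reach a hub of that copy.

Hence, for the image of a block node $v$, the marked points within distance $j$ form one image of $B'(v)$, at the same distances as in $F$. For the image of a hub $h$, they form the set $B'(h)$ of the unique copy in which that node is a hub, and all are at distance $j$. The remaining nodes have none. This proves (b).

*Proof of (c):* Take the $M$ copies above a perfect matching. Every lifted slot is adjacent to exactly one of them, so their point sets partition the points of $\Gamma$.

*Proof of (d):* A *team* is a set of $3\ell$ blocks, $\ell$ of each type. We first show:

$(*)$ For any team and any set of at most $(1+\delta)M$ copies, at least $\delta M$ lifted slots of the team's blocks are adjacent to none of these copies.

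Suppose a set $\mathcal S$ of copies touches all the lifted slots of the team. Call a triple *full* if fewer than $\delta T$ copies above it lie outside $\mathcal S$. If an element $a$ lay in no full triple, Lemma 2, applied to the team's $\ell$ slots $(Q,a)$, would give an untouched lifted slot. So the full triples form a cover, and

$$|\mathcal S|\ge(1-\delta)(1+\gamma)M\ge(1+2\delta)M.$$

Any untouched lifted slot can be touched by adding one copy, so $(*)$ follows.

We now bound $\sum_iE(F_i)$ node by node. Fix an image of a block node $v$. Its sets $B$ in the different $F_i$ are disjoint, with total size at most $|B(v)|$. Together they contribute at most $(|B(v)|-r)_+$, and there are $M$ such images.

Fix a hub $h$ and put $x=|B(h)|>K'$. It remains to show that the images of $h$ contribute at most $M(x-r-W)$. Let $\nu$ be the number of pairs $(F_i,v)$ in which $v$ is an image of $h$ with a positive contribution. Each $F_i$ is $(j-1,K)$-sparse; root it anywhere. The sets $D(v)$ of these $\nu$ pairs are disjoint and consist of images of points of $B'(h)$. Let $y\le M|B'(h)|\le Mx$ be their total size. By Lemma 3, the contribution is at most

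$$y-\nu(r-2K).$$

If $\nu\ge(1+\delta)M$, this is at most $M(x-r-\delta r+4K)=M(x-r-W)$.

Otherwise it suffices to show $y\le M(x-r-W)$. This is immediate if $|B'(h)|\le x-r-W$. If not, then $|B'(h)|>(3\ell u+1)K$ by (1). The points of $B'(h)$ lie in blocks adjacent to $h$. Each block contains at most $K$ of them, since they are within distance $j-1$ of one neighbor of $h$. At most one of these blocks is above $h$. Hence at least $3\ell u$ blocks directly below $h$ meet $B'(h)$, and they include $u$ disjoint teams.

The $\nu$ pairs involve hubs of at most $\nu$ copies. By $(*)$, at least $u\delta M$ images of points of $B'(h)$ lie in none of these copies, and so are not counted in $y$. Therefore $y\le M(x-u\delta)\le M(x-r-W)$. $\square$

### 4.5 The Reduction

*Proof of Theorem 1.* Given an oracle that returns an optimal $k$-clustering, we solve the problem of Fact 1.

*Parameters:* Let $J=\lfloor8\beta\rfloor+1$ and $\eta=1/(12J)$. Let $K_0=1$, and let $K_j$ be the number $K'$ given by (1) for $K=K_{j-1}$. Only now choose the initial cluster size $s=4K_J$. Let $k=cN$ and $n=sk$, for a large constant $c$ fixed below.

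*States:* A *state* is a $k$-clustering of $n$ points with specified within-cluster distances. Each cluster is either *live*, in which case it is described by a pattern, or *dead*, in which case all its distances equal 2 and it has no marks. A state has a well-defined loss. Killing a live cluster does not increase the loss, by Lemma 1. We write $E$ and $H$ for the total excess and number of hubs of the live clusters.

The initial state consists of $k$ stars, each with $s$ leaves as its points, all marked. Let $\mathcal L_0$ be its loss. We maintain the invariant that *on a yes-instance the state has loss at most $\mathcal L_0$.*

There are $J$ phases. Phase $j$ starts with $(j-1,K_{j-1})$-sparse patterns and uses the notation of Section 4.3 with $K=K_{j-1}$. Let $\sigma_0$ bound the sizes of the patterns at its start, and put $\xi=\eta^2/\sigma_0$. While $H>\eta n/\sigma_0$, perform the following round.

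*A round:* Let $\sigma\ge2$ bound the sizes of the current patterns, and put

$$R_1=\lceil4\beta\sigma/\xi\rceil,\qquad R=R_1(q\sigma)^{R_1+1}.$$

1. Take $M$ from Lemma 4 with $g=4R$. Divide the live clusters into batches of $M$ isomorphic patterns, and kill those left over. There are boundedly many isomorphism types, so $O(N)$ points are left over. This is at most $\xi n/2$ if $c$ is large.

2. Form the disjoint union of a graph $\Gamma$ for each batch and a star for each dead cluster. Let $d$ be the graph distance on the $n$ points, truncated at $2R$. This is a metric in which distinct points are at distance at least 2. Obtain an optimal $k$-clustering $C$.

3. If $\operatorname{rad}(C,d)>\beta\sigma$, answer *no*.

4. Choose a medoid in each cluster of $C$. A cluster is live in the new state if its medoid lies in some $\Gamma$ and all its points are within distance $R$ of the medoid. Its pattern is the union of the shortest paths from the medoid to its points, with the inherited marks. The other clusters of $C$ become dead.

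5. If the new excess is greater than $E-WH$, where $E$ and $H$ refer to the start of the round, answer *yes*.

On a yes-instance, Lemmas 4(c) and 1 give a $k$-clustering of diameter at most $\sigma$ whose loss is at most that of the old state. Thus $\mathcal L(C,d)\le\mathcal L_0$, and Compactness gives $\operatorname{rad}(C,d)\le\beta\sigma$. So an answer in step 3 is correct. Since the girth exceeds $4R$, the unions in step 4 are trees that reproduce the distances $d$ exactly. The invariant is therefore preserved.

On a no-instance, Lemma 4(d) shows that the excess of each batch drops by at least $W$ per hub. The same holds for leftover patterns, because $K'-r\ge W$. So an answer in step 5 is correct.

We next count the marks lost in step 4. At most $\beta\sigma n/R_1\le\xi n/4$ points are farther than $R_1$ from their medoids. This includes every marked point whose medoid lies in a star. At most $\beta\sigma n/R$ clusters have a point farther than $R$ from the medoid. Each has at most $(q\sigma)^{R_1+1}$ marked points within distance $R_1$ of the medoid, for a total of at most $\xi n/4$. With step 1 and Lemma 4(b), the round loses at most $\eta WH+\xi n$ marks.

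*A phase:* By Lemma 4(b), the patterns remain $(j-1,K)$-sparse, and $|B(v)|\le\sigma_0$ throughout. By Lemma 3, the excess starts at $n$ or less. Hence the sum of $WH$ over completed rounds is at most $n$. There are thus at most $\sigma_0/\eta$ such rounds, and they lose at most $2\eta n$ marks in total.

When $H\le\eta n/\sigma_0$, unmark $B(h)$ for every remaining hub $h$. This loses at most $\eta n$ more marks and makes all patterns $(j,K_j)$-sparse, ending the phase.

A round replaces the size bound $\sigma$ by $(q\sigma)^{R+1}$. By induction over phases and rounds, all size bounds and the number of rounds are bounded in terms of $\beta$ alone, independently of $c$ and $N$. So one constant $c$ serves every round, and the reduction takes polynomial time.

*The end:* If all phases finish, answer *no*. To justify this, suppose the instance is a yes-instance. The final state is $(J,K_J)$-sparse, has at least $(1-3J\eta)n=3n/4$ marks, and has loss at most $\mathcal L_0$. We will place it and the initial state in the same metric space.

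Let $\sigma\ge s$ bound the pattern sizes, and take $T'$ from Lemma 2 with $\Delta=g=\sigma$. Divide the live clusters into batches of $sT'$ isomorphic patterns and kill the boundedly many left over. For large $c$, at least $n/2$ marks remain. Call this clustering $C'$.

For a batch whose pattern has point set $P$, take a $T'$-lift, of girth greater than $\sigma$, of the complete bipartite graph between $[s]$ and $P$. Place the patterns of the batch at the $sT'$ left vertices. For each right vertex $(x,t)$, add a new node joined to the point $x$ in each of its $s$ adjacent patterns. Join all points of dead clusters to one further node. Let $d$ be the graph distance on points, truncated at $\sigma$.

A path that leaves a pattern and returns to it traces a cycle of the lift, and so is longer than $\sigma$. Hence $d$ has exactly the within-cluster distances prescribed for $C'$. In each cluster, at most $K_J$ marked points lie within distance $J$ of the medoid. Therefore

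$$\operatorname{rad}(C',d)\ge\frac{J(n/2-kK_J)}{n}=\frac J4>2\beta .$$

The neighborhoods of the right vertices partition the live points into groups of size $s$. The number of dead points is also a multiple of $s$, and we group them arbitrarily. This gives a $k$-clustering $C$ with clusters of size $s$ and all within-cluster distances equal to 2. By Isomorphism Invariance and Compactness,

$$\mathcal L_0=\mathcal L(C,d)<\mathcal L(C',d)\le\mathcal L_0,$$

a contradiction. $\square$

## 5 Tractable CQMs

We now allow a measure to use between-cluster distances.

### 5.1 Padded Separation

Our first measure shows that Theorem 1 does not extend to all CQMs. It combines Dunn's ratio [8] with a worst-case relative of the Relative Margin of [1].

**Definition 4** (Padded Clustering). *A clustering is padded if there are $t>0$ and a representative $c_S\in S$ for each cluster $S$, such that $d(x,c_S)\le2t$ for $x\in S$ and $d(x,c_S)\ge t$ for $x\notin S$.*

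**Definition 5** (Padded Separation). *For non-trivial $C$, let $\operatorname{sep}$ and $\operatorname{far}$ be its smallest and largest between-cluster distances. Its Padded Separation is*

$$PS(C,d)=\begin{cases}\max\{1,\ \operatorname{sep}/\operatorname{diam}\}&\text{if $C$ is padded,}\\ \operatorname{far}/(\operatorname{far}+\operatorname{diam})&\text{otherwise.}\end{cases}$$

*Trivial clusterings have value 0.*

**Theorem 2.** *Padded Separation satisfies the four axioms, and Compactness with $\beta=2$. It can be evaluated in polynomial time. Given a metric and $k$, a best $k$-clustering can be found in polynomial time.*

*Proof.* Both invariance axioms are clear. A consistent change preserves being padded and decreases neither expression. The second expression is below 1, so Consistency holds. For Richness, use distance 1 within the clusters of $C$ and 2 between them. Then $C$ has value 2 and every other clustering has value at most 1.

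For Compactness, let $C'$ be a non-trivial padded $k$-clustering. Decrease $t$ until some point is at distance exactly $2t$ from its representative. This point and the $k$ representatives are pairwise at distance at least $t$. So every $k$-clustering $C$ has $\operatorname{rad}(C',d)\le2t\le2\operatorname{diam}(C,d)$.

Thus if $\operatorname{rad}(C',d)>2\operatorname{diam}(C,d)$, then $C'$ is not padded. If $C$ is padded, it is better. Otherwise, the triangle inequality shows that every distance is at most $2\operatorname{far}(C,d)$. Since $\operatorname{diam}(C',d)>2\operatorname{diam}(C,d)$, the ratio $\operatorname{far}/\operatorname{diam}$ is strictly larger for $C$.

To evaluate $PS$, try each $t$ equal to half an input distance, and look for a representative in each cluster separately.

To maximize it for $1<k<n$, first test whether some $k$-clustering has $\operatorname{sep}>\operatorname{diam}$. Such a clustering is padded and consists of the components of a graph $\{xy:d(x,y)\le\theta\}$, so we can try all thresholds. If there is none, every padded $k$-clustering is optimal.

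Gonzalez's farthest-first traversal [10] finds one. It gives $k$ representatives at pairwise distance at least $\rho>0$, with every point within $\rho$ of its nearest representative. Assign each point to a nearest representative. By the triangle inequality, it is at distance at least $\rho/2$ from all the others. So $t=\rho/2$ works. $\square$

### 5.2 A Noise-Tolerant Measure

Padded Separation ties many clusterings. We next give a tractable measure whose value follows an NP-hard objective quantitatively.

For a graph $G$ on $X$, let $\operatorname{err}(C,G)$ count the within-cluster non-edges and the between-cluster edges. This is the correlation clustering cost, which is NP-hard to minimize [3]. Let $G_\theta$ join the pairs at distance at most $\theta$, and put $\operatorname{dis}(C,d)=\min_{\theta\ge0}\operatorname{err}(C,G_\theta)$. Let $w(C)$ be the number of within-cluster pairs, and let $b(C)=\min\{w(C),\binom n2-w(C)\}$.

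**Theorem 3.** *There is a CQM $m$ satisfying the four axioms such that, for every distance function,*

$$\big(b(C)-360\operatorname{dis}(C,d)\big)_+\le m(C,d)\le\big(b(C)-2\operatorname{dis}(C,d)\big)_+ .$$

*It can be evaluated in polynomial time, and maximized in polynomial time over all clusterings, with the number of clusters free.*

*Moreover, suppose that, apart from at most $t$ arbitrary pairs, $d$ equals 1 within the clusters of $C^*$ and 2 between them. If $b(C^*)>361t$, then every maximizer disagrees with $C^*$ on at most $362t$ pairs.*

The construction borrows the near-cliques of Bansal, Blum and Chawla [3] and the pivots of Ailon, Charikar and Newman [2]. Both were introduced for approximation algorithms. We have not optimized the constants.

Write $N[v]$ for the closed neighborhood of $v$. For $S\subseteq X$, let $\operatorname{in}(S)$ and $\operatorname{cut}(S)$ count the edges inside $S$ and leaving $S$. Then $\operatorname{err}(C,G)$ is the sum over clusters of

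$$\operatorname{err}(S)=\tbinom{|S|}2-\operatorname{in}(S)+\tfrac12\operatorname{cut}(S).$$

**Definition 6** (Pivot Cost). *For $|S|\ge2$, a vertex $p\in S$ is a pivot of $S$ if $S\subseteq N[p]$ and*

$$|N[v]\cap S|-|N[v]\setminus S|>\tfrac23|N[p]|\quad\text{for all }v\in S. \tag{2}$$

*Let $\varphi(S)$ be the minimum of $180\operatorname{err}(S)$ and the values $\binom{|N[p]|}2-\operatorname{in}(S)+\frac12\operatorname{cut}(S)$ over the pivots $p$ of $S$. For singletons, let $\varphi=\operatorname{err}$. The Pivot Cost is $\mu(C,G)=\sum_{S\in C}\varphi(S)$.*

Clearly $\operatorname{err}\le\mu\le180\operatorname{err}$. Adding edges inside $S$ or deleting edges leaving $S$ preserves its pivots and increases none of these values. So $\mu$ is consistent.

**Lemma 5.** *Given $G$ and a table of a 1-Lipschitz function $f$, one can minimize $\mu(C,G)-f(w(C))$ over all clusterings in polynomial time.*

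*Proof.* Call a clustering *pivoted* if each non-singleton cluster $S$ has a designated pivot $p_S$. Its *price* is

$$\operatorname{in}(X)+\sum_{|S|\ge2}\Big(\tbinom{|N[p_S]|}2-2\operatorname{in}(S)\Big).$$

This is the cost obtained by using the designated pivots in Definition 6, so it is at least $\mu$.

*Pivoted clusterings suffice.* Consider a cluster $S$ of size $s\ge2$ with $\varphi(S)=180\operatorname{err}(S)$. Put $e_v=|N[v]\triangle S|$ and $e=\sum_{v\in S}e_v=2\operatorname{err}(S)$. We split $S$ into singletons and at most one set with a pivot, so that their total cost plus the change in $w$ is at most $90e=\varphi(S)$.

If $e\ge s^2/88$, use only singletons. Their cost is at most $\binom s2+e/2$, and $w$ changes by $\binom s2$. The sum is at most $89e$.

Otherwise choose $p\in S$ with $e_p\le e/s$, and let $S'=\{v\in S\cap N[p]:e_v\le s/6\}$. Then $|S\setminus S'|\le7e/s$, so $|S'|\ge2$; also $p\in S'$. For $v\in S'$, the left side of (2) for $S'$ is at least $5s/6-14e/s$. The right side is at most $2s/3+2e/(3s)$. Since $e<s^2/88$, the vertex $p$ is a pivot of $S'$. Make the other points singletons. The total cost is

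$$\operatorname{err}(S)+\tbinom{|N[p]|}2-\tbinom s2+2\big(\operatorname{in}(S)-\operatorname{in}(S')\big)\le e/2+2e+14e,$$

and $w$ changes by at most $7e$.

It therefore suffices to minimize price minus $f(w)$ over pivoted clusterings.

*Intersection is transitive.* Suppose $S$ and $S'$ have pivots $p$ and $p'$ and share a vertex. Adding the two inequalities (2) at that vertex gives

$$3|S\cap S'|>|N[p]|+|N[p']|\ge|S|+|S\cap S'|.$$

So $S'$ contains more than half of $S$. Hence intersection is an equivalence relation on the sets that have a pivot.

*Largest sets suffice.* The sets with a given pivot $p$ are closed under union. The largest one, $S_p$, if there is any, is found by starting from $N[p]$ and repeatedly deleting vertices that violate (2).

Let $S$ be a cluster with designated pivot $p$, and put $a=|N[p]|$. By transitivity, $S_p\setminus S$ consists of singleton clusters. Inequality (2) at $p$ gives $|S|>5a/6$. Each $v\in S_p\setminus S$ has $|N[v]\cap S_p|>2a/3$, and hence more than $a/2$ neighbors in $S$. Enlarging $S$ to $S_p$ thus lowers the price by at least $a|S_p\setminus S|$, which bounds the change in $w$.

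It remains to choose at most one of the sets $S_p$ from each intersection class. Both price and $w$ are additive over these choices, so dynamic programming over the classes and the value of $w$ finds the optimum. $\square$

*Proof of Theorem 3.* Define

$$m(C,d)=\max_{\theta\ge0}\big(b(C)-2\mu(C,G_\theta)\big)_+ .$$

The two bounds, Consistency and both invariance axioms follow from the properties of $\mu$. There are at most $\binom n2+1$ graphs $G_\theta$, and Lemma 5 applies to each. This gives the algorithmic claims.

For noise tolerance, a maximizer $C$ satisfies, for some $\theta$,

$$t<b(C^*)-360t\le b(C)-2\operatorname{err}(C,G_\theta).$$

The graph $G_\theta$ differs in at most $t$ pairs from the empty graph, the complete graph, or the union of cliques given by $C^*$. In the first two cases $\operatorname{err}(C,G_\theta)\ge b(C)-t$, so the right side is at most $t$, a contradiction.

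In the third case, let $z$ count the pairs on which $C$ and $C^*$ disagree. Then $\operatorname{err}(C,G_\theta)\ge z-t$ and $b(C)\le b(C^*)+z$, so $z\le362t$. Taking $t=0$ proves Richness. $\square$

## 6 Conclusions

Moving from clustering functions to quality measures removes Kleinberg's contradiction. For within-cluster losses, a computational obstruction remains: Consistency, Isomorphism Invariance and Compactness force NP-hardness, even though simple algorithms approximate the optimal diameter within a factor of 2 [10, 11]. Measures that also reward separation can satisfy the same axioms and be optimized exactly.

Theorem 1 uses general metrics and a growing number of clusters, and Compactness constrains the ranking of all $k$-clusterings. We do not know whether the theorem holds for Euclidean data, or under the weaker assumption that only the minimizers of the loss are compact.
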